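\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}

\title[Bivariate NEFs with a common diagonal of VF]{Bivariate natural exponential families with a common diagonal of the variance function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that at most two bivariate natural exponential families can have the same diagonal of the variance function on an open set of means, unless this diagonal is of one of three explicit types. The first type is the quadratic diagonal
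\[
\left(Am_1^2+a_1m_1+a_2m_2+a_0,\ Am_2^2+b_1m_1+b_2m_2+b_0\right).
\]
The second forces the family to be a linear image of a product, and the third forces it to be invariant under hyperbolic rotations. Nothing is assumed about the form of the diagonal, the support or steepness. The bound two is attained, and each of the three types contains a diagonal shared by a continuum of families. The proof combines a local analysis of an overdetermined differential system with analytic continuation of Laplace transforms.
\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

We begin with the notation for natural exponential families (NEFs), following \cite{LetacLect}. Let $\mu$ be a positive measure on $\R^n$ that is not carried by an affine hyperplane. Suppose that its Laplace transform
\[
L(\theta)=\int_{\R^n}e^{\langle\theta,\xi\rangle}\mu(d\xi)
\]
is finite on a set with nonempty interior $\Theta$, and put $k=\log L$. The NEF generated by $\mu$ is the set $F$ of probabilities $e^{\langle\theta,\xi\rangle-k(\theta)}\mu(d\xi)$, $\theta\in\Theta$. The gradient $m=k'(\theta)$ maps $\Theta$ diffeomorphically onto the \emph{domain of means} $M_F$. The covariance matrix $k''(\theta)$, regarded as a function $V(m)$ on $M_F$, is the \emph{variance function} (VF). It is real analytic and positive definite, and $V^{-1}$ is the Jacobian matrix of $m\mapsto\theta$. Hence the restriction of $V$ to any nonempty open set determines $F$.

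This uniqueness property underlies the classifications of NEFs by the form of $V$. Among them are those of Morris \cite{Morris} for quadratic VFs on the line, Letac \cite{Letac89} for affine VFs and Casalis \cite{Casalis} for simple quadratic VFs. For simple cubic VFs see Hassairi and Letac \cite{HL}.

A second line of work prescribes only a part of $V$. Kokonendji and Masmoudi \cite{KM} prescribe the determinant of $k''$, and Letac and Weso{\l}owski \cite{LW} prescribe $V$ up to an unknown scalar multiple of a fixed matrix. The part with the most direct statistical meaning is the diagonal, which lists the variances of the coordinates. Bar-Lev, Bshouty, Enis, Letac, Lu and Richards \cite{Diag} classified the NEFs in which each $V_{ii}$ depends only on $m_i$. For $n=2$, Chachulska \cite{Chachulska} studied affine diagonals. Matysiak \cite{Matysiak} studied diagonals $V_{ii}=Am_i^2+(\text{an affine function of }m)$ with $A<0$, and asked what happens in general when only the diagonal is specified.

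In these three papers the form of the diagonal is chosen in advance, and a single diagonal may belong to infinitely many families. We consider the underlying uniqueness question: \emph{to what extent does an arbitrary diagonal determine the family?} For $n=2$ we show that it leaves at most two possibilities, apart from three explicit types of diagonals. Two of these types come from independence and from a symmetry group. The remaining one is exactly the quadratic class of \cite{Matysiak}, with $A$ of any sign. This class is thus singled out by a property in which no polynomial is mentioned.

The question resembles Bonnet's problem of recovering a surface from its metric and mean curvature, where one also meets pairs and one-parameter families; see \cite{Cartan,BHS}. The local part of our argument uses the moving-frame method familiar from that subject, but none of its results.

Section \ref{s:main} contains the statements. In Section \ref{s:n} we derive an identity valid in all dimensions and prove Theorem \ref{t:n}. The main result, Theorem \ref{t:main}, is proved in Section \ref{s:proof}, and the exceptional types are treated in Section \ref{s:exc}. Two computations needed in Section \ref{s:proof} are carried out in Appendix \ref{app}.

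\section{Main Results}\label{s:main}

For $n=2$ we write $m=(x,y)$ and
\[
V=\begin{pmatrix}f&w\\ w&g\end{pmatrix}.
\]
Let $U\subset\R^2$ be nonempty, open and connected, and let $f,g$ be positive real analytic functions on $U$. We denote by $\cN(f,g)$ the set of all NEFs $F$ such that $U\subset M_F$ and $\diag V=(f,g)$ on $U$.

We call $(f,g)$ \emph{exceptional} if, on some nonempty open subset of $U$, it is of one of the following types:
\begin{enumerate}[(I)]
\item $f=Ax^2+a_1x+a_2y+a_0$ and $g=Ay^2+b_1x+b_2y+b_0$;
\item $f=c^2g$ and $g=\Phi(x+cy)+\Psi(x-cy)$, where $c>0$;
\item $f=(x-x_0)^2\Phi(t)$ and $g=(y-y_0)^2\Phi(t)$, where $t=(x-x_0)(y-y_0)$.
\end{enumerate}
Here $A,a_i,b_i,c,x_0,y_0$ are real constants and $\Phi,\Psi$ are functions of one variable.

\begin{theorem}\label{t:main}
If $(f,g)$ is not exceptional, then $\cN(f,g)$ has at most two elements.

More precisely, the covariance $w$ of every $F\in\cN(f,g)$ is a root of
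\begin{equation}\label{Pi}
\Pi(w)=(f_{xx}-g_{yy})w^2+2(gf_{xy}-fg_{xy})w+g^2f_{yy}-f^2g_{xx}.
\end{equation}
If the three coefficients of $\Pi$ vanish identically and $(f,g)$ is not exceptional, then $\cN(f,g)$ has at most one element.
\end{theorem}

The next theorem gives the meaning of types (II) and (III). It also shows that neither the list of exceptions nor the bound can be reduced.

\begin{theorem}\label{t:exc}
\leavevmode
\begin{enumerate}[(a)]
\item If $(f,g)$ is of type \textup{(II)}, then every $F\in\cN(f,g)$ is the image of a product of two NEFs on $\R$ under $(s,t)\mapsto(c(s+t),s-t)$.
\item If $(f,g)$ is of type \textup{(III)}, then every $F\in\cN(f,g)$ is invariant under the hyperbolic rotations
\[
(x,y)\mapsto\left(x_0+\lambda(x-x_0),\ y_0+\lambda^{-1}(y-y_0)\right),\qquad\lambda>0.
\]
\item For each of the three types there is a diagonal of this type, and of neither of the other two, for which $\cN(f,g)$ contains a continuum of families.
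\item There are non-exceptional diagonals for which $\cN(f,g)$ has exactly two elements.
\end{enumerate}
\end{theorem}

For bounded supports we arrive at the hypothesis of \cite{Matysiak}, including the sign of $A$.

\begin{corollary}\label{c:bounded}
If three distinct bivariate NEFs with bounded supports have the same domain of means and the same diagonal of the VF, then this diagonal is of type \textup{(I)} with $A<0$.
\end{corollary}

\begin{remark}
The difficult part of Theorem \ref{t:main} is its last sentence, and it cannot be proved locally. For example, take $k=\theta_1^2\theta_2^2/2+\theta_2^6/30$ near $\theta=(0,1)$ and express the diagonal of $k''$ as a function of $k'$. This diagonal is not exceptional, but direct differentiation gives $\Pi\equiv0$. By the first step of Appendix \ref{a:local}, it is then shared by a one-parameter family of local convex functions with different covariances $w$. To exclude such families we use the fact that $e^k$ must be the Laplace transform of a positive measure.
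\end{remark}

\begin{remark}
We do not classify the diagonals shared by exactly two families, and we do not list the NEFs within each exceptional type. We also leave open whether the single candidate in the last sentence of Theorem \ref{t:main} can be a NEF.
\end{remark}

In higher dimensions we have the following simpler counterpart. For positive real analytic functions $f^1,\dots,f^n$ on a nonempty connected open set $U\subset\R^n$, define $\cN=\cN(f^1,\dots,f^n)$ as above.

\begin{theorem}\label{t:n}
\leavevmode
\begin{enumerate}[(a)]
\item Fix $m\in U$. A family $F\in\cN$ is determined by the $2^n-n-1$ joint cumulants of two or more distinct coordinates under its member with mean $m$.
\item Let $n\ge3$. Suppose that, for every $m$ in a nonempty open subset of $U$, the set $\{(V_{ij}(m))_{i<j}:F\in\cN\}$ has nonempty interior in $\R^{n(n-1)/2}$. Then there is $A\in\R$ such that each $f^i(m)-Am_i^2$ is an affine function of $m$.
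\end{enumerate}
\end{theorem}

The measures with support $\{0,1\}^n$ all give $f^i=m_i-m_i^2$. They show that the number of parameters in (a) is attained and that the hypothesis of (b) can hold.

\section{Proof of Theorem \ref{t:n}}\label{s:n}

Numerical subscripts of $k$ denote derivatives in $\theta$, and those of $f^i$ denote derivatives in $m$.

\begin{lemma}\label{l:id}
For every $F\in\cN$ and all $i,j$ we have, on $U$,
\begin{equation}\label{id}
\sum_{a,b}f^i_{ab}V_{aj}V_{bj}=\sum_{a,b}f^j_{ab}V_{ai}V_{bi}.
\end{equation}
\end{lemma}

\begin{proof}
Differentiate $k_{ii}=f^i(k')$ twice in $\theta_j$ and use $k_{ajj}=\sum_bf^j_bV_{ab}$. This gives
\[
k_{iijj}=\sum_{a,b}f^i_{ab}V_{aj}V_{bj}+\sum_{a,b}f^i_aV_{ab}f^j_b .
\]
The left side and the last sum are symmetric in $i$ and $j$.
\end{proof}

When each $f^i$ depends only on $m_i$, identity \eqref{id} becomes $(f^i_{ii}-f^j_{jj})V_{ij}^2=0$. This is the reason for the quadratic polynomials found in \cite{Diag}.

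\begin{proof}[Proof of Theorem \ref{t:n}]
(a) A derivative of $k$ of order $d$ with a repeated index $i$ is obtained by differentiating $k_{ii}=f^i(k')$ exactly $d-2$ times. It is therefore determined by the derivatives of $k$ of order less than $d$. By induction, the given data determine all cumulants of the member with mean $m$. They determine this member, and hence $F$.

(b) At each $m$ of the open subset, \eqref{id} is a polynomial identity in the off-diagonal entries of $V$. Let $a\ne i$ and choose $j\notin\{a,i\}$. The variable $V_{aj}$ does not occur on the right side of \eqref{id}. Differentiation in this variable gives $\sum_bf^i_{ab}V_{bj}=0$ identically. Since $V_{jj}>0$ and the other $V_{bj}$ are independent variables, $f^i_{ab}=0$ for all $b$. Now \eqref{id} gives $f^i_{ii}=f^j_{jj}$ for all $i,j$. As $f^i_{ii}$ locally depends only on $m_i$, the common value is locally constant. The conclusion extends to $U$ by analyticity.
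\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

For $n=2$, identity \eqref{id} reads $\Pi(w)=0$. Suppose that some coefficient of $\Pi$ is not identically zero. The covariances of distinct families in $\cN(f,g)$ are distinct analytic functions on $U$. Three families would therefore give, at some point of $U$, three distinct roots of a nonzero polynomial of degree at most two. So it remains to prove the last sentence of the theorem.

\subsection{From the diagonal to a system of ordinary differential equations}

Define $\sigma$, $\phi$ and two vector fields by
\[
f=e^{-2\sigma-2\phi},\qquad g=e^{-2\sigma+2\phi},\qquad E_\pm=\sqrt f\,\partial_x\pm\sqrt g\,\partial_y .
\]
For a function $h$ we write $h_\pm=E_\pm h$. Put
\begin{equation}\label{greek}
\beta=\phi_-,\qquad\delta=\phi_+,\qquad\alpha=\beta-\sigma_+,\qquad\gamma=\delta-\sigma_- .
\end{equation}
Evaluating both sides on $x$ and on $y$, one finds
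\begin{equation}\label{comm}
[E_+,E_-]=\alpha E_--\gamma E_+ .
\end{equation}
We encode the correlation $\rho=w/\sqrt{fg}$ by $\tau=(1+\rho)/(1-\rho)\in(0,\infty)$.

The reflection $y\mapsto-y$ maps NEFs to NEFs and preserves each of the types (I)--(III). It exchanges $E_+$ with $E_-$, $\alpha$ with $\gamma$, $\beta$ with $\delta$, and $\tau$ with $1/\tau$. We use it to halve the computations.

\begin{lemma}\label{l:tau}
Let $w$ be analytic on an open subset of $U$, with $w^2<fg$. If $V^{-1}$ is the Jacobian matrix of a map $\theta(m)$, then
\begin{equation}\label{tau}
\tau_+=(1+\tau)\left(2\alpha-\beta+\beta/\tau\right),\qquad
\tau_-=-\tau(1+\tau)\left(2\gamma-\delta+\delta\tau\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu^\pm=e^\sigma(e^\phi,\pm e^{-\phi})$. Then $V\nu^\pm=(1\pm\rho)(\sqrt f,\pm\sqrt g)$, so
\begin{equation}\label{Etheta}
2E_+\theta=(1+1/\tau)\,\nu^+,\qquad 2E_-\theta=(1+\tau)\,\nu^- .
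\end{equation}
Apply \eqref{comm} to $\theta$ and use $d\nu^\pm=\nu^\pm d\sigma+\nu^\mp d\phi$. The coefficients of $\nu^-$ give
\[
\tau_++(1+\tau)\sigma_+-(1+1/\tau)\beta=\alpha(1+\tau).
\]
This is the first equation, and the second is its reflection.
\end{proof}

The following proposition is the local part of the argument. It is proved in Appendix \ref{a:local}. Throughout we write
\[
N(u)=u(u+1)(u+3).
\]

\begin{proposition}\label{p:local}
Suppose that $\Pi\equiv0$ and that $(f,g)$ is not exceptional. Then there are a disc $U_0\subset U$ and analytic functions $p,q,l,u$ on $U_0$ such that
\begin{equation}\label{nondeg}
p\,q\,u\,(l+3p^2+3q^2)\ne0\quad\text{everywhere on }U_0,
\end{equation}
\begin{equation}\label{param}
\alpha=-2e^\sigma p,\qquad\gamma=-2e^\sigma q,\qquad\beta=e^\sigma pu,\qquad\delta=e^\sigma q/u,
\end{equation}
and the field $D_+=ue^{-\sigma}E_+$ satisfies
\begin{equation}\label{D}
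\begin{aligned}
D_+p&=l+3p^2,& D_+q&=-3pq,& D_+l&=36pq^2,\\
D_+u&=-pN(u),& D_+\sigma&=pu(u+2),& D_+\phi&=q .
\end{aligned}
\end{equation}
The field $D_-=u^{-1}e^{-\sigma}E_-$ satisfies the same equations with $(p,q,u)$ replaced by $(q,p,1/u)$.
\end{proposition}

For the rest of this section we assume the hypotheses of Proposition \ref{p:local} and fix $F\in\cN(f,g)$. On $U_0$ put
\[
v=-u/\tau .
\]
We will show that $v\equiv-1$. Since $u$ depends only on $(f,g)$, this determines $w$ on $U_0$, and hence $F$.

By \eqref{tau} and \eqref{param}, $D_+\log\tau=-p(u-v)(u+v+4)$. Therefore $v$ obeys the same equations as $u$:
\begin{equation}\label{Dv}
D_+v=-pN(v),\qquad D_-(1/v)=-qN(1/v).
\end{equation}
Moreover, \eqref{Etheta} becomes
\begin{equation}\label{Dtheta}
D_+\theta=\frac{u-v}2\left(e^\phi,e^{-\phi}\right),\qquad
D_-\theta=\frac{u^{-1}-v^{-1}}2\left(e^\phi,-e^{-\phi}\right).
\end{equation}

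We now regard \eqref{D}, its counterpart for $D_-$, and \eqref{Dv} as the definition of two vector fields $D_\pm$ on
\[
\cR=\{z=(p,q,l,u,v,\sigma,\phi)\in\R^7:\ uv<0\}.
\]
They are exchanged by the reflection $z\mapsto z^*=(q,p,l,1/u,1/v,\sigma,\phi)$. On $\cR$ we also define
\begin{gather*}
G_1=e^{-\phi}\,\frac{D_+-uvD_-}{u-v},\qquad G_2=e^{\phi}\,\frac{D_++uvD_-}{u-v},\\
W(z)=e^{-2\sigma}\begin{pmatrix}e^{-2\phi}&\rho\\ \rho&e^{2\phi}\end{pmatrix},\qquad\text{where }\rho=\frac{u+v}{u-v}.
\end{gather*}
Call a pair $(\theta,z)\in\Theta\times\cR$ \emph{admissible} if there is an analytic $\cR$-valued function $Z$ near $\theta$ with $Z(\theta)=z$ and
\begin{equation}\label{sys}
\frac{\partial Z}{\partial\theta_1}=G_1(Z),\qquad\frac{\partial Z}{\partial\theta_2}=G_2(Z),\qquad k''=W(Z).
\end{equation}
By \eqref{Dtheta}, each point of $U_0$ gives an admissible pair. If $(\theta,z)$ is admissible for $F$, then $((\theta_1,-\theta_2),z^*)$ is admissible for the reflected family.

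\subsection{Continuation along trajectories}

Along a trajectory of $D_+$ or $D_-$ in $\cR$ we let $\theta$ move according to \eqref{Dtheta}, and $m$ according to $dm=W\,d\theta$.

\begin{lemma}\label{l:cont}
A trajectory of $D_+$ or $D_-$ that starts at an admissible pair consists of admissible pairs for as long as it stays in $\cR$.
\end{lemma}

\begin{proof}
Consider a compact arc of the trajectory. There is $r_0>0$ with the following property. For every $z$ on the arc and every $\zeta\in\mathbb C^2$ with $|\zeta|<r_0$, the equation $\dot Z=\zeta_1G_1(Z)+\zeta_2G_2(Z)$, $Z(0)=z$, has a solution on $[0,1]$ on which $uv(u-v)\ne0$. Its value at time $1$ is holomorphic in $\zeta$.

If $(Z,k)$ solves \eqref{sys} near $\theta$ and $Z(\theta)=z$, this value equals $Z(\theta+\zeta)$ for small $\zeta$. Thus $Z$, and with it $k''$ and $k$, extends holomorphically to the complex ball of radius $r_0$ about $\theta$. The extension still satisfies \eqref{sys}. By uniqueness for ordinary differential equations, the trajectory stays on the graph of $Z$ while it is in this ball. In finitely many steps we obtain an analytic continuation of $(Z,k)$ along the whole arc.

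It remains to see that we do not leave $\Theta$. We use the classical Pringsheim--Landau argument. If a moment generating function on $\R$ is finite near $0$ and its Taylor series has radius at least $r_0$, then it is finite on $(-r_0,r_0)$; to see this, sum the even terms by monotone convergence. Apply this to $L=e^k$ on each real line through an admissible $\theta$ on the arc. It follows that the real ball of radius $r_0$ about $\theta$ lies in $\Theta$. On this ball the continuation agrees with $\log L$, so admissibility is preserved at every step.
\end{proof}

For $z\in\cR$ put
\[
K=l^2-36p^2q^2,\qquad X=l+6p^2,\qquad Y=l+6q^2 .
\]
By \eqref{D}, $K$ and $Y$ are constant along $D_+$. Where $pq\neq0$ we parametrize the trajectories of $D_+$ by a variable $t$ with $d/dt=p^{-1}D_+$. Then
\begin{equation}\label{flow}
\begin{gathered}
q=q(0)e^{-3t},\qquad l=Y-6q^2,\qquad 36p^2q^2=l^2-K,\\
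\dot u=-N(u),\qquad\dot v=-N(v),\qquad\dot\sigma=u(u+2),\\
\dot\phi=\frac qp,\qquad\dot\theta=\frac{u-v}{2p}\left(e^\phi,e^{-\phi}\right).
\end{gathered}
\end{equation}
For the equation $\dot u=-N(u)$, the equilibria $0$ and $-3$ attract and $-1$ repels. Its solutions are bounded for $t\ge0$. A nonzero solution starting in $(-1,\infty)$ is asymptotic to $Ce^{-3t}$ with $C\ne0$.

We call a point $z$ with $pq\ne0$ \emph{free} if $\lambda^2>K$ for all $\lambda\in[l,Y]$. This holds whenever $l\ge0$ or $K<0$. The next lemma concerns only the vector fields, and is proved in Appendix \ref{a:traj}.

\begin{lemma}\label{l:traj}
Let $z\in\cR$ and $pq\ne0$. In each of the following cases there is a half-open arc of the $D_+$-trajectory in $\cR$, starting at $z$, along which the paths of $\theta$ and $m$ have finite length and the stated conclusion holds.
\begin{enumerate}[(a)]
\item If $z$ is free and $\min(u,v)\le-1$, the smaller eigenvalue of $W$ tends to $0$.
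\item If $l<0$ and $-1\le u<0$, the smaller eigenvalue of $W$ tends to $0$.
\item If $z$ is free, $u>0$ and $-1<v<0$, then $W$ stays bounded and $G_1G_1W_{11}\to-\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:no}
If $(\theta,z)$ is admissible and $pq\neq0$, then neither $z$ nor $z^*$ satisfies any of the hypotheses \textup{(a)}, \textup{(b)}, \textup{(c)} of Lemma \ref{l:traj}.
\end{lemma}

\begin{proof}
By reflection it suffices to consider $z$. By Lemma \ref{l:cont}, the arc given by Lemma \ref{l:traj} would consist of admissible pairs. Along it $\theta$, $m$ and $k$ are bounded, since $dk=\langle m,d\theta\rangle$.

Choose a compact set $C$ such that the restriction of $\mu$ to $C$ is not carried by a line. Along the arc, the densities $e^{\langle\theta,\xi\rangle-k(\theta)}$ are at least some $c_0>0$ on $C$. Hence, for unit vectors $\zeta$,
\[
\langle k''(\theta)\zeta,\zeta\rangle\ge c_0\min_{b\in\R}\int_C\left(\langle\zeta,\xi\rangle-b\right)^2\mu(d\xi)\ge c_1>0 .
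\]
This excludes (a) and (b). In case (c), $G_1G_1W_{11}$ is the fourth cumulant $k_{1111}$. It is at least $-3k_{11}^2$, which is bounded along the arc.
\end{proof}

\subsection{Conclusion of the proof}

Take the admissible pair $(\theta,z)$ given by a point of $U_0$, and suppose that $v\ne-1$ there.

\smallskip
\emph{Step 1: the position of $z$.} Suppose that $u<0$. If $l\ge0$, then $z$ and $z^*$ are free, and one of them satisfies (a). If $l<0$, one of them satisfies (b). Hence $u>0$ and $v<0$. By (a) and (c), neither $z$ nor $z^*$ is free. Thus $K\ge0$ and, with $s=\sqrt K$,
\[
l<-s,\qquad X\ge-s,\qquad Y\ge-s .
\]
From $36p^2q^2=l^2-s^2$ we get
\[
(X+s)(Y+s)=(l+s)(X+Y).
\]
The left side is nonnegative, and $X+Y\ne0$ by \eqref{nondeg}. So $X+Y<0$ and both sides are positive. It follows that
\begin{equation}\label{Ys}
-s<Y<s,\qquad\text{and in particular } s>0 .
\end{equation}

\smallskip
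\emph{Step 2: moving to a point with $p=q=0$.} Follow \eqref{flow} up to the time $t_1>0$ at which $6q^2=Y+s$, that is, $l=-s$. The function $p^2$ is positive on $[0,t_1)$ and has a simple zero at $t_1$. Hence $\int_0^{t_1}dt/|p|<\infty$, and the trajectory of $D_+$ reaches in finite time a point of $\cR$ with
\[
p=0,\qquad l=-s,\qquad 0<3q^2<s .
\]
The last inequalities come from \eqref{Ys}. We still have $u>0$ and $v\ne-1$.

From this point follow $D_-$, forward if $q>0$ and backward if $q<0$. Then $p\equiv0$, $l\equiv-s$ and $D_-q=3q^2-s$, so $q$ reaches $0$ in finite time. On the way, $1/u$ and $1/v$ solve the equation $\dot\omega=-|q|N(\omega)$ forward in time. So they stay finite and keep their signs, and $v$ stays different from $-1$.

By Lemma \ref{l:cont}, and after reflecting $F$ if necessary, we obtain an admissible pair $(\theta^0,z^0)$ with
\[
p=q=0,\qquad l=-s<0,\qquad u>0,\qquad-1<v<0 .
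\]

\smallskip
\emph{Step 3: the imaginary directions.} Let
\[
J(p,q,l,u,v,\sigma,\phi)=(ip,iq,-l,u,v,\sigma,\phi).
\]
From \eqref{D} and \eqref{Dv} we see that $D_\pm(Jz)=iJD_\pm(z)$. The same then holds for $G_1$ and $G_2$, while $W(Jz)=W(z)$. Therefore
\[
\hat Z(\eta)=JZ(\theta^0+i\eta),\qquad\hat k(\eta)=-k(\theta^0+i\eta)
\]
solve \eqref{sys} in the variable $\eta$ near $0$. The initial value $\hat Z(0)=Jz^0$ is real, so $\hat Z(\eta)\in\cR$ for small real $\eta$.

At $Jz^0$ we have $l=s>0$ and $D_+p=D_-q=s$. Hence neither of the first two coordinates of $\hat Z$ vanishes identically. We can thus choose a small real $\eta$ at which
\[
pq\ne0,\qquad l>0,\qquad u>0,\qquad-1<v<0 .
\]
This point satisfies (c) of Lemma \ref{l:traj}. By the first two paragraphs of the proof of Lemma \ref{l:cont}, $\hat k$ continues analytically along a real path of finite length on which $\hat k''$ is bounded and $\hat k_{1111}\to-\infty$. In particular $\hat k$ is bounded on this path.

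On the other hand, $L$ is holomorphic on $\Theta+i\R^2$, so the identity $L(\theta^0+i\eta)=e^{-\hat k(\eta)}$ persists along the path. There $|L|$ is bounded away from zero. Each derivative of $L$ is bounded there, because the path is bounded. Hence $\hat k_{1111}$ is bounded, a contradiction.

Thus $v\equiv-1$, that is, $\tau=u$ on $U_0$. So $\cN(f,g)$ has at most one element, and Theorem \ref{t:main} is proved.\qed

\section{Proofs of Theorem \ref{t:exc} and Corollary \ref{c:bounded}}\label{s:exc}

\begin{proof}[Proof of Theorem \ref{t:exc}]
(a) By analyticity, $k_{11}=c^2k_{22}$ on $\Theta$. So $k$ is locally the sum of a function of $c\theta_1+\theta_2$ and a function of $c\theta_1-\theta_2$. If a random vector with law in $F$ is written as $(c(S+T),S-T)$, this says that $S$ and $T$ are independent.

(b) We may take $x_0=y_0=0$. After a reflection if necessary, $E_+$ is locally a multiple of $x\partial_x-y\partial_y$, and $E_-$ is a multiple of $x\partial_x+y\partial_y$. Since $fg$ is a function of $xy$ and $f/g=x^2/y^2$, we get $\sigma_+=\phi_-=0$. Thus $\alpha=\beta=0$, and $\tau_+=0$ by \eqref{tau}. So $w$ is locally a function of $xy$. For $\lambda$ near $1$, the image of $F$ under $(x,y)\mapsto(\lambda x,y/\lambda)$ then has the same VF as $F$ on an open set, and hence equals $F$. These maps generate the whole group.

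(c) For type (I), take the NEFs with support $\{0,1\}^2$. They form a continuum, and all have the diagonal $(x-x^2,y-y^2)$.

For type (II) we use Bar-Lev's criterion \cite{BarLev87}, also stated in \cite{BarLev26}: a nonzero polynomial with nonnegative coefficients and no constant term is the VF of a NEF with domain of means $(0,\infty)$. By translation, $s^3-a^3$ is a VF on $(a,\infty)$ for each $a\in[0,1]$. Let $S$ range over this family, and let $T$ be an independent normal variable with variance $1+a^3$ and arbitrary mean. On $\{x+y>2\}$ the laws of $(S+T,S-T)$ have
\[
f=g=1+\tfrac18(x+y)^3,\qquad w=\tfrac18(x+y)^3-1-2a^3 .
\]

For type (III), let $a\in[0,1]$ and let $\omega(s)$ be the power series solution of
\[
\omega'=\omega^2+(1+s\omega)^6,\qquad\omega(0)=a .
\]
Its coefficients are nonnegative and nondecreasing in $a$. So all these series converge for $|s|<\varepsilon$, with a common $\varepsilon>0$. For $\theta_1,\theta_2<0$ with $s=1/(\theta_1\theta_2)<\varepsilon$, put
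\[
L(\theta)=s\exp\int_0^s\omega(t)\,dt .
\]
This is a series in $s^j$, $j\ge1$, with nonnegative coefficients. Each $s^j$ is the Laplace transform of the density $(\xi_1\xi_2)^{j-1}/((j-1)!)^2$ on $(0,\infty)^2$. Hence $L$ is the Laplace transform of an absolutely continuous positive measure. With $b(s)=1+s\omega(s)$ we find
\[
x=-\frac b{\theta_1},\quad y=-\frac b{\theta_2},\quad xy=sb^2,\quad
k_{ii}=\frac{b+sb'}{\theta_i^2},\quad k_{12}=s^2b' .
\]
The equation for $\omega$ gives $b+sb'=b^2(1+s^2b^4)$. Since $b\ge1$, the domain of means contains $\{x,y>0,\ xy<\varepsilon\}$, and there
\[
f=x^2(1+x^2y^2),\qquad g=y^2(1+x^2y^2).
\]
These families are distinct, because $w/(xy)^2\to a$ as $xy\to0$.

Each of the three diagonals is of only one type, as one sees from the degrees and from the ratio $f/g$.

(d) Let $S$ range over a NEF on $\R$ whose VF $V_0$ is not affine. Let $T$ be an independent normal variable with variance $1$ and arbitrary mean. The laws of $(S,T+S)$ and of $(S,T-S)$ form two NEFs with
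\[
f=V_0(x),\qquad g=V_0(x)+1,\qquad w=\pm V_0(x).
\]
This diagonal is not of type (I), since $g$ is not affine in $x$. It is not of type (II) or (III), since $f/g$ is nonconstant and does not depend on $y$. By Theorem \ref{t:main} there is no third family.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:bounded}]
For a bounded support, the domain of means is the interior of the convex hull $C$ of the support \cite[Theorem 9.2]{BN}. So the three families have the same compact convex set $C$. As $m$ tends to an extreme point of $C$, the member with mean $m$ tends weakly to the point mass there, and hence $V(m)\to0$.

By Theorem \ref{t:main} the common diagonal is exceptional. Type (III) is impossible, since $C$ cannot be invariant under all hyperbolic rotations about a point.

In type (II), Theorem \ref{t:exc}(a) gives $g=V_S(s)+V_T(t)$ and $w=c(V_S(s)-V_T(t))$. Here $s,t$ are the means of $S,T$, and $V_S,V_T$ are their VFs. Since $g$ determines $V_S$ and $V_T$ up to additive constants, the covariances of two of the families differ by a constant. This constant is zero, as we see by approaching an extreme point. So the families would coincide.

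Hence the diagonal is of type (I), on the whole domain of means by analyticity. The polynomial $f$ vanishes at all extreme points of $C$. If $A\ge0$, then $f$ is convex and so $f\le0$ on $C$, which is false.
\end{proof}

\appendix
\section{}\label{app}

\subsection{Proof of Proposition \ref{p:local}}\label{a:local}

All functions below are analytic. If one of them is not identically zero, we may pass to a smaller disc on which it has no zeros.

\subsubsection{The compatibility conditions}
On $U\times\R$, with coordinates $(x,y,w)$, consider the fields
\[
H_1=f\partial_x+w\partial_y+(wf_x+gf_y)\partial_w,\qquad
H_2=w\partial_x+g\partial_y+(fg_x+wg_y)\partial_w .
\]
One computes $[H_1,H_2]=-\Pi(w)\,\partial_w$, so they commute. Through any point with $w^2<fg$, their flows define a map $\theta\mapsto(m,w)$ with $\partial m/\partial\theta=V$. By Lemma \ref{l:tau}, system \eqref{tau} therefore has a local solution taking any prescribed positive value at any prescribed point.

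Put $\bar\alpha=2\alpha-\beta$ and $\bar\gamma=2\gamma-\delta$. Applying \eqref{comm} to $\log(1+\tau)$ and using \eqref{tau}, we get
\begin{multline*}
\frac{\beta_-}\tau+\bar\alpha_-+\bar\gamma_+\tau+\delta_+\tau^2
+(1+\tau)\Big(\frac{2\beta\bar\gamma}\tau+\bar\alpha\bar\gamma+3\beta\delta+2\bar\alpha\delta\tau\Big)\\
=\alpha\tau(\bar\gamma+\delta\tau)+\gamma\Big(\bar\alpha+\frac\beta\tau\Big).
\end{multline*}
This holds for all $\tau>0$. Comparing the coefficients of $\tau^{-1},\tau^2,\tau^0,\tau^1$ gives
\begin{equation}\label{struct}
\begin{aligned}
\beta_-&=\beta(2\delta-3\gamma),&\delta_+&=\delta(2\beta-3\alpha),\\
\alpha_-&=\alpha(\delta-\gamma)-3\beta\gamma,\qquad&\gamma_+&=\gamma(\beta-\alpha)-3\alpha\delta .
\end{aligned}
\end{equation}
Applying \eqref{comm} to $\phi$ shows that we may define
\[
\kappa=\beta_+-\alpha\beta=\delta_--\gamma\delta .
\]
By \eqref{struct},
\begin{align*}
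E_+\beta_-&=\kappa(2\delta-3\gamma)+\beta(4\beta\delta+5\alpha\delta-3\beta\gamma),\\
E_-\beta_+&=\kappa_-+\beta(3\alpha\delta-4\alpha\gamma-3\beta\gamma).
\end{align*}
By \eqref{comm}, their difference equals $\beta(2\alpha\delta-4\alpha\gamma)-\gamma\kappa$. Hence
\begin{equation}\label{kappa}
\kappa_-=2\kappa\sigma_-+\beta(4\beta\delta+8\alpha\gamma),
\end{equation}
and the reflected formula holds for $\kappa_+$.

Now put
\[
p=-\tfrac12e^{-\sigma}\alpha,\quad q=-\tfrac12e^{-\sigma}\gamma,\quad r=pq,\quad
h=e^{-2\sigma}\beta\delta,\quad l=e^{-2\sigma}\kappa .
\]
Since $\sigma_+=\beta-\alpha$ and $\sigma_-=\delta-\gamma$, relations \eqref{struct} and \eqref{kappa} yield
\begin{equation}\label{short}
p_-=-3q\beta,\qquad q_+=-3p\delta,\qquad dh=l\,d\phi,\qquad dl=(4h+32r)\,d\phi .
\end{equation}

From \eqref{greek} we have $\alpha-\gamma=\sqrt g\,f_y/f$ and $\alpha+\gamma=\sqrt f\,g_x/g$, that is,
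\[
f_y=-2(p-q)e^{-3\phi},\qquad g_x=-2(p+q)e^{3\phi}.
\]
If $f_y$ and $g_x$ are constant, then the equation $f_{xx}=g_{yy}$ forces type (I). Therefore
\begin{equation}\label{crit}
dp=-3q\,d\phi\ \text{ and }\ dq=-3p\,d\phi\qquad\text{imply type (I)}.
\end{equation}

\subsubsection{The case $\beta\equiv\delta\equiv0$}
Here $\phi$ is constant, so $f=c^2g$. The equation $f_{xx}=g_{yy}$ becomes the wave equation $c^2g_{xx}=g_{yy}$. This is type (II).

\subsubsection{The case where exactly one of $\beta,\delta$ vanishes identically}
By reflection we may assume $\beta\equiv0$ and $\delta\ne0$. Then $\kappa=h=l=0$, and \eqref{short} gives $pq\equiv0$. If $q\equiv0$, then $p\equiv0$ too, because $q_+=-3p\delta$. So in any case $\alpha\equiv0$. Consequently
\[
\sigma_+=0,\qquad\delta_+=0,\qquad\delta_-=\gamma\delta .
\]
These relations give $E_\pm(\sqrt f/\delta)=-E_\pm x$ and $E_\pm(\sqrt g/\delta)=E_\pm y$. Thus $\sqrt f=-\delta\cdot(x-x_0)$ and $\sqrt g=\delta\cdot(y-y_0)$ for some constants $x_0,y_0$. The field $E_+$ then annihilates $(x-x_0)(y-y_0)$. Since it also annihilates $\delta$, locally $\delta$ is a function of this product. This is type (III).

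\subsubsection{The case $\beta\delta\ne0$}
This is the only case left for a non-exceptional diagonal. If $r\equiv0$, then \eqref{short} gives $p\equiv q\equiv0$, which is excluded by \eqref{crit}. So we may assume $r\ne0$.

Since $d\phi\ne0$, relations \eqref{short} show that $h$, $l$ and $r$ are locally functions of $\phi$. With primes for derivatives in $\phi$,
\begin{equation}\label{hode}
h'=l,\qquad h''=4h+32r .
\end{equation}
Differentiating $pq=r$ and using \eqref{short}, we obtain
\begin{equation}\label{pplus}
p_+=(r'+3p^2)\,\delta/q,\qquad q_-=(r'+3q^2)\,\beta/p .
\end{equation}
Let $\chi=r'+3p^2+3q^2$. If $\chi\equiv0$, then \eqref{short} and \eqref{pplus} give the hypothesis of \eqref{crit}. So we may assume $\chi\ne0$.

Put $B=p^2+6\int r\,d\phi$. Then
\[
B_-=0,\qquad B_+=2\chi\delta p/q\ne0 .
\]
By \eqref{comm}, $E_-\log|B_+|=\gamma$. The terms of this logarithmic derivative are computed from
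\begin{gather*}
\frac{\delta_-}\delta=\gamma+\beta\frac{h'}h,\qquad
\frac{p_-}p-\frac{q_-}q=-\beta\,\frac{r'+6q^2}r,\\
\chi_-=\beta\Big(r''-18r+\frac{6q^2(r'+3q^2)}r\Big).
\end{gather*}
Substitute these, multiply by $r\chi/\beta$, and use $6q^2\chi=6q^2(r'+3q^2)+18r^2$. The result is
\begin{equation}\label{key}
r\,(r''-36r)=\chi\,\Big(r'-\frac{rh'}h\Big).
\end{equation}

Suppose that the last factor is not identically zero. Then on a smaller disc $\chi$ is a function of $\phi$. So are $p^2+q^2$ and $pq$, hence $p$ by continuity, and hence $B$. As $B_-=0$ and $\phi_-\ne0$, the function $B$ is constant. This contradicts $B_+\ne0$.

Therefore $r/h$ is a nonzero constant, and \eqref{key} gives $h''=36h$. Comparison with \eqref{hode} shows that $r=h$. Thus
\[
r'=l,\qquad l'=36pq,\qquad\chi=l+3p^2+3q^2 .
\]
Define $u=e^{-\sigma}\beta/p$. Then \eqref{nondeg} holds, and $r=h$ gives \eqref{param}. Next,
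\[
D_+\phi=ue^{-\sigma}\delta=q,\qquad D_+\sigma=ue^{-\sigma}(\beta-\alpha)=pu(u+2).
\]
The formulas for $D_+p$, $D_+q$ and $D_+l$ follow from \eqref{short} and \eqref{pplus}. Finally, $u=e^\sigma q/\delta$, and \eqref{struct} gives
\[
D_+\log|u|=pu(u+2)-3p-pu(2u+6)=-p(u+1)(u+3).
\]
The equations for $D_-$ follow by reflection.\qed

\subsection{Proof of Lemma \ref{l:traj}}\label{a:traj}

We use \eqref{flow}. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants.

If $z$ is free, then $l^2-K$ is bounded and bounded away from zero for $t\ge0$. So the trajectory exists in $\cR$ for all $t\ge0$. With $\varepsilon=e^{-3t}$ we have
\[
|q|\asymp\varepsilon,\qquad|p|\asymp\varepsilon^{-1},\qquad l,u,v,\phi=O(1),\qquad\dot\theta=O(\varepsilon).
\]
In cases (a) and (c) we take this arc.

\subsubsection{Case \textup{(a)}}
Since $\dot\sigma\ge-1$, we have $e^{-2\sigma}=O(e^{2t})$. Hence $\dot m=W\dot\theta=O(e^{-t})$. One of $u,v$ stays in $(-\infty,-1]$, and the other is positive and $O(\varepsilon)$. Therefore
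\[
1-\rho^2=-\frac{4uv}{(u-v)^2}=O(\varepsilon).
\]
The smaller eigenvalue of $W$ is $O\big(e^{-2\sigma}(1-\rho^2)\big)=O(e^{-t})$.

\subsubsection{Case \textup{(b)}}
Let $t$ decrease from $0$. Then $l$ decreases and $l^2-K$ increases, so $p$ does not vanish. The function $u$ stays in $[-1,u(0)]$. The positive function $v$ tends to $+\infty$ at a finite time $t_1<0$, and
\[
\int_{t_1}^0v\,dt=\int_{v(0)}^\infty\frac{dv}{(v+1)(v+3)}<\infty .
\]
On $(t_1,0]$ the functions $1/p$, $\sigma$, $\phi$ and $W$ are bounded. So the paths of $\theta$ and $m$ have finite length, while $\rho\to-1$.

\subsubsection{Case \textup{(c)}}
Now $u\asymp-v\asymp u-v\asymp\varepsilon$. Hence $\sigma$ converges, $W$ is bounded, $W_{11}\asymp1$ and $\dot m=O(\varepsilon)$. Put $D=D_+-uvD_-$, so that $G_1=e^{-\phi}(u-v)^{-1}D$. The equations for $D_-$ include
\begin{gather*}
D_-p=-3pq,\qquad D_-q=l+3q^2,\qquad D_-\phi=p,\\
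D_-\sigma=\frac{q(1+2u)}{u^2},\qquad D_-u=\frac{q(u+1)(3u+1)}u,
\end{gather*}
and the last one holds also with $v$ in place of $u$. It follows that $D\log|p|=3p+O(1)$, and that each of
\[
D\log|q|,\qquad D\log u,\qquad D\log|v|,\qquad D\log(u-v)
\]
equals $-3p+O(1)$. Moreover $D\sigma$ and $D\phi$ are $O(1)$, and
\[
D(\sigma+\phi)=2pu+R,\qquad R=pu^2+q-qv/u-2qv-puv .
\]
Every monomial of $R$ is $O(\varepsilon)$, so $DR=O(1)$. Also $D(pu)=O(1)$, because the terms $3p$ and $-3p$ cancel. Since $W_{11}=e^{-2\sigma-2\phi}$, we obtain
\[
G_1W_{11}=-2W_{11}e^{-\phi}\,\frac{2pu+R}{u-v},\qquad
G_1G_1W_{11}=-W_{11}e^{-2\phi}\,\frac{12p^2u+O(1)}{(u-v)^2}.
\]
As $p^2u\asymp\varepsilon^{-1}$, the last expression tends to $-\infty$.\qed

\end{document}
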